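# Silence Is the Worst Attack: Instance-Optimal Conformal Prediction under Fixed Byzantine Membership

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated retrieval-augmented generation, several document owners, called *nodes*, score candidate answers. A hub then returns a set that should contain the correct answer with a chosen probability. A fixed, unknown group of Byzantine nodes may misreport during calibration and at query time. Recent work preserves coverage in this setting, but an attacker can inflate its sets to nearly all answers.

We determine how small the sets can be. For every distribution of honest reports, the optimal size over a long stream of queries is the value of an explicit linear program. One online rule approaches this value under every attack, has finite-sample coverage, and never sees a query's label. No valid rule does better, even when the Byzantine nodes merely stay silent. We prove this both for coverage on each query and for coverage averaged over the stream.

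With averaged coverage and exchangeable honest nodes, any Byzantine fraction below one half is asymptotically free, and a polynomial-time rule approaches the optimum. On a simple family with $K$ nodes, the reports become useless if coverage is required on each query, if the corrupt identities may change, or if the stream has $o(K)$ queries.

## 1 Introduction

A hub that answers questions from other people's documents must rely on scores it cannot verify. Conformal prediction turns those scores into answer sets with guaranteed coverage, using calibration questions whose answers are known. A compromised node can break the guarantee by behaving one way in calibration and another way afterward.

Dubey, Guha and Huo (2026) restore coverage by using *fixed membership*: the same nodes are honest throughout. Their fixed-set rule keeps an answer whenever some possible honest group would keep it. They prove it minimal among rules that preserve every answer the honest average might support, a property they call integrity.

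Integrity can be expensive. In one of their experiments, two of sixteen nodes report high scores in calibration and low scores afterward. Fixed-set then returns 3.99 of 4 answers, where the honest average needs 1.71. This leaves open the question an operator cares about: if only coverage is required, how small can the sets be?

Our answer uses fixed membership across *queries*. For each possible honest group, the hub calibrates a *witness*, a predictor that reads only that group. The hub can err only if the true group's witness errs or the hub drops one of that witness's answers. Calibration controls the first event, and the second can be counted without labels. Since the true group never changes, it suffices to keep one count per group below its allowance. We show that this accounting is exact.

We make three contributions.

1. *The smallest valid sets, for every distribution.* A linear program gives the optimal size, and one rule attains it without knowing the distribution, the honest group or the attack (Theorems 4.1 and 4.2).
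2. *Robustness at vanishing cost, in polynomial time.* For exchangeable nodes, the optimum tends to that of a fully trusted federation. A rule with no subset search achieves this and remains valid when the nodes are not exchangeable (Corollary 4.3 and Theorem 4.4).
3. *What the gain depends on.* Fixed identities, averaged coverage and a stream of order $K$ queries are each necessary (Theorem 4.5).

## 2 Problem formulation

**Reports.** There are $K$ nodes and a set $\mathcal Y$ of $M$ answers. For each question, node $i$ sends a report $W_i$ from a finite alphabet $\mathcal W$, such as a quantized score vector. Given a budget $A<K$, the feasible groups are
$$\mathfrak H=\{H\subseteq[K]:|H|\ge K-A\},\qquad N=|\mathfrak H|.$$
An *instance* consists of an honest group $\mathcal H\in\mathfrak H$, of size $h$, and an arbitrary law $P$ for $(W_{\mathcal H},Y)$.

These pairs are i.i.d. across $n$ calibration questions and $T$ queries. The hub sees all reports and the calibration labels. After the reports $W_t$ for query $t$, it returns a possibly randomized set $\mathcal C_t$. We write $\widehat{\mathbb E}$ for an average over the calibration questions.

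**Attacks.** Byzantine reports may depend on all calibration data, on past and current labels and honest reports, and on the hub's past outputs. They may not depend on queries that have not yet been asked. In the *silent attack*, every Byzantine node always sends one fixed symbol.

**Two coverage requirements.** Fix $\alpha\in(0,1)$. A rule is *long-run valid* if, for every instance and attack,
$$\frac1T\sum_{t=1}^T\mathbb P\{Y_t\in\mathcal C_t\}\ge1-\alpha .$$
It is *per-query valid* if every term is at least $1-\alpha$. Fixed-set is per-query valid.

**Problem statement.** Under either requirement, we want one valid rule that minimizes
$$\operatorname{Size}=\frac1T\sum_{t=1}^T\mathbb E|\mathcal C_t|$$
under the worst attack, simultaneously for every instance.

## 3 Proposed method: calibrated witnesses

### 3.1 Witnesses and plans

A *predictor* is a map $g:\mathcal W^K\to[0,1]^M$ whose coordinate $g_y$ is the probability of keeping answer $y$. Put $|g|=\sum_y g_y$. A predictor *reads* $G$ if it depends only on $W_G$.

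The *defect* of $g$ relative to $f$ is $d(f,g)=\max_y(f_y-g_y)\in[-1,1]$. It is computed from the reports alone, and
$$1-g_Y\le 1-f_Y+d(f,g).\tag{1}$$

A *plan on $G$* consists of a predictor $g$ that reads $G$ and, for each $H\in\mathfrak H$, a witness $f^H$ that reads $G\cap H$. Define
$$V(\mathcal H,P)=\min_{\text{plans on }\mathcal H}\Big\{\mathbb E_P|g|:\ \mathbb E_P\big[1-f^H_Y+d(f^H,g)\big]\le\alpha\ \text{ for all }H\in\mathfrak H\Big\}.\tag{2}$$
The *per-query version* requires $f^H\le g$ everywhere and replaces $d$ by zero. Inequality (1) still holds after this replacement. We call its value $V^{\rm pq}(\mathcal H,P)$. Both problems are linear programs.

The *full plan* $\top$ has $g=f^H=\mathbf 1$. Convexity gives a fact that we use repeatedly.

> **Repair.** If a plan meets its constraints at level $\alpha+x$, mixing in $\top$ with weight $x/(\alpha+x)$ restores level $\alpha$ and adds at most $Mx/\alpha$ to its size.

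To save calibration data, the hub may fix a finite *dictionary* $\mathcal D$ of predictors containing $\mathbf 1$. Let $\mathcal F_G$ be the convex hull of the members that read $G$. Restricting to $g\in\mathcal F_G$ and $f^H\in\mathcal F_{G\cap H}$ defines $V_{\mathcal D}$ and $V^{\rm pq}_{\mathcal D}$. The *full dictionary*, containing all $\{0,1\}^M$-valued predictors, recovers $V$ and $V^{\rm pq}$.

### 3.2 The witness rule

Set
$$J=1+\log\big((N+1)(T+1)\big),\quad r=\sqrt{\frac JT},\quad e_n=\sqrt{\frac{\log(2|\mathcal D|)}{2n}},\quad \gamma=\frac1{\alpha\sqrt{TJ}},$$
and let $\omega=(9r+e_n)/(\alpha+9r+e_n)$.

We use the fixed-share algorithm of Herbster and Warmuth (1998). With range parameter $L$, it starts from uniform weights. After a loss vector $\ell$, it multiplies the weights by $\exp(-\sqrt8\,r\ell/L)$, normalizes, and mixes in the uniform distribution with weight $1/(T+1)$.

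**Calibration.** For each $G\in\mathfrak H$, solve (2) over dictionary plans on $G$, with $\widehat{\mathbb E}$ in place of $\mathbb E_P$. Break ties by a fixed rule and call the solution $(g^G,(f^{G,H})_H)$. Add $\top$ to these $N$ plans.

**Queries.** Maintain weights $p_t$ on the plans, weights $q_t$ on $\mathfrak H$, and a multiplier starting at $\lambda_1=0$. At query $t$:

1. Keep each answer $y$ with probability $\omega+(1-\omega)\sum_Gp_t(G)\,g^G_y(W_t)$.
2. For each plan, compute
$$s_t(G)=\frac{|g^G(W_t)|}{M},\qquad v_t(G,H)=\widehat{\mathbb E}\big[1-f_Y^{G,H}\big]+d\big(f^{G,H}(W_t),g^G(W_t)\big)-\alpha,$$
and $u_t(G)=\sum_Hq_t(H)v_t(G,H)$.
3. Update $p_t$ by fixed share with loss $s_t+\lambda_tu_t$ and $L=19/\alpha$.
4. Update $q_t$ by fixed share with loss $H\mapsto-\langle p_t,v_t(\cdot,H)\rangle$ and $L=3$.
5. Set $\lambda_{t+1}=(\lambda_t+\gamma\langle p_t,u_t\rangle)_+$.

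The per-query witness rule fits per-query plans and replaces $d$ by zero in step 2.

### 3.3 The core rule avoids subset search

Suppose $A\le(1/2-c)K$ for a constant $c>0$. Fix, for each node, a map from its report to a feature vector $x_i$ with $\|x_i\|_2\le1$. Write $\bar x_G$ for the mean feature over $G$.

Also fix a finite set $\Psi$ of *links*, which send a mean feature to $[0,1]^M$. Each link is $\beta$-Lipschitz from $\ell_2$ to $\ell_\infty$, and $\mathbf 1\in\Psi$. Scaled scores with ramp-shaped thresholds are one example. Put
$$\widehat C_{ij}=\widehat{\mathbb E}\langle x_i,x_j\rangle,\qquad D(i,i')=\frac1K\sum_{j=1}^K|\widehat C_{ij}-\widehat C_{i'j}|,$$
$$\iota=\log(2KT|\Psi|),\qquad a_\ell=\sqrt{6\iota/\ell},\qquad \eta=\frac1K+\sqrt{\frac{K\iota}{\min(n,T)}}.$$
The *core rule* starts with survivors $U=[K]$ and works in epochs.

1. Among $D$-balls in $U$ that are centered at a survivor and contain at least $|U|/2$ survivors, choose one of least radius. Call it $G$ and its radius $R$.
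2. Put $\delta=2\beta\sqrt{2R/c}+C_0\sqrt\eta$, where $C_0\ge1$ is a sufficiently large constant depending only on $c$ and $\beta$. Choose $\psi\in\operatorname{conv}\Psi$ to minimize $\widehat{\mathbb E}|\psi(\bar x_G)|$ subject to $\widehat{\mathbb E}[1-\psi_Y(\bar x_G)]\le\alpha-\delta$. If $\delta>\alpha$, take $\psi=\mathbf 1$.
3. Answer queries with $\psi(\bar x_G)$. Let $Z_{ij}$ be the sum of $\langle x_{i,t},x_{j,t}\rangle-\widehat C_{ij}$ over the $\ell$ queries seen in this epoch.
4. If distinct $i,j\in G$ have $|Z_{ij}|>\ell(a_n+a_\ell)$, remove one such pair from $U$ and start a new epoch.

If $U$ becomes empty, the rule returns $\mathcal Y$ from then on.

## 4 Theoretical guarantees: optimal size, vanishing cost, and limits

### 4.1 Silence is the worst attack

**Theorem 4.1 (Lower bound on every instance).** *Fix any $n$, $T$ and instance. Under the silent attack, every long-run valid rule has $\operatorname{Size}\ge V(\mathcal H,P)$, and every per-query valid rule has $\operatorname{Size}\ge V^{\rm pq}(\mathcal H,P)$. This holds even for rules that see all $T$ queries before answering.*

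Silent nodes could be honest and uninformative. The hub therefore loses their evidence and must still allow for $A$ liars among the others. The next theorem shows that no attack can force a larger loss.

**Theorem 4.2 (One rule attains the bound under every attack).** *For all $n$ and $T$, the witness rule is long-run valid. For every instance and attack,*
$$\operatorname{Size}\le V_{\mathcal D}(\mathcal H,P)+\frac{60M^2e_n+24Mr}{\alpha}.$$
*Its per-query version is per-query valid and obeys the same bound with $V^{\rm pq}_{\mathcal D}$.*

With the full dictionary, the two theorems give
$$\lim_{n,T\to\infty}\ \inf_{\text{long-run valid rules}}\ \sup_{\text{attacks}}\ \operatorname{Size}=V(\mathcal H,P),$$
and likewise $V^{\rm pq}$ for per-query validity. In the limit, the witness rule under its worst attack is no larger than any valid competitor under silence. The remainder due to the query phase is of order $\sqrt{(A\log(eK/A)+\log T)/T}$.

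### 4.2 A Byzantine minority can be free

For $G\subseteq\mathcal H$, let $S(G)$ be the least $\mathbb E_P|g|$ among predictors that read $G$ and have coverage $1-\alpha$. This is the optimum when the nodes in $G$ are known to be honest.

Call the honest nodes *exchangeable* if permuting them leaves $P$ unchanged. In that case write $S_m$ for the value of $S$ on $m$ nodes.

**Corollary 4.3 (The threshold is one half).** *Always $V\ge\max_{H\in\mathfrak H}S(\mathcal H\cap H)$. If $h\le A$, then $V=S(\varnothing)$. If the honest nodes are exchangeable and $1\le m\le h-A$, then*
$$S_h\le V\le S_m+\frac{2mM^{3/2}}{\alpha\sqrt{h-A}}.$$

For honest nodes drawn from an infinite exchangeable sequence, $V$ therefore tends to $S_\infty=\inf_mS_m$ whenever $h-A\to\infty$. That is the size available to a hub with infinitely many trusted nodes.

The core rule makes this efficient. Define the honest-mean benchmark and the honest heterogeneity by
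$$S_\Psi=\min\big\{\mathbb E_P|\psi(\bar x_{\mathcal H})|:\ \psi\in\operatorname{conv}\Psi,\ \mathbb E_P\psi_Y(\bar x_{\mathcal H})\ge1-\alpha\big\},$$
$$\rho=\max_{\sigma\in[-1,1]^{\mathcal H}}\mathbb E_P\Big\|\frac1h\sum_{i\in\mathcal H}\sigma_i(x_i-\bar x_{\mathcal H})\Big\|_2^2 .$$
The weights $\sigma$ are fixed across questions, so independent node noise averages out of $\rho$. The hub need not know $\rho$.

**Theorem 4.4 (Polynomial time).** *Let $A\le(1/2-c)K$. The core rule uses polynomially many arithmetic operations and link evaluations, and it is long-run valid. For every instance and attack,*
$$\operatorname{Size}\le S_\Psi+C(\rho+\eta)^{1/4},\qquad C=C(c,\beta,M,\alpha).$$
*For exchangeable nodes with a common feature map, $\rho\le2/h$. For each $m$, there are features and links depending only on $m,\mathcal W,\mathcal Y$ such that $S_\Psi\le S_m+2Mm^2/(\alpha h)$ on all exchangeable instances with $h\ge m$.*

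For exchangeable nodes the excess thus vanishes once $K\to\infty$ and $n,T\gg K\log(KT)$, even if 49% of the nodes are Byzantine. By comparison, the size guarantee for fixed-set shifts the score cutoff by order $A/(K-A)$, however much data the hub has.

### 4.3 Fixed membership and a long stream are necessary

Consider many nodes that each hold weak evidence. Fix $\varepsilon,\alpha\in(0,1/2)$ and put $A=\lfloor\varepsilon K\rfloor$. Let $Y$ be uniform on $\{\pm1\}$. Honest nodes report $W_i=Y\xi_i$, where the $\xi_i$ are i.i.d. signs, independent of $Y$, with mean $\mu=\kappa/\sqrt K$. Choose the constant $\kappa$ so that $3e^{-(1-2\varepsilon)\kappa^2/2}\le\alpha$.

Ignoring all reports gives size $2(1-\alpha)>1$.

**Theorem 4.5 (Three separations).** *In this family, the following hold as $K\to\infty$.*

1. *If $\min(n,T)/K\to\infty$, the witness rule with a dictionary of majority votes has $\operatorname{Size}\le1+o(1)$ for every honest group and attack.*
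2. *Every per-query valid rule has $\operatorname{Size}\ge2(1-\alpha)-o(1)$, even when nobody is corrupt.*
3. *The same lower bound holds, again with nobody corrupt, for every rule that stays long-run valid when the attacker may choose up to $A$ nodes anew after seeing each query.*
4. *If $T=o(K)$, every long-run valid rule has $\operatorname{Size}\ge2(1-\alpha)-o(1)$ for some honest group and attack, whatever $n$ is.*

On almost every question, some $A$ nodes can overturn the vote. No fixed $A$ nodes can do so often without becoming conspicuous. Parts 1 and 4 show that exploiting this difference takes order $K$ queries.

## 5 Discussion and conclusion

Under fixed membership, the price of Byzantine robustness is exactly the value of program (2). Inflation beyond that value comes from the choice of rule and can be removed over a long stream. Long-run coverage can make the price vanish, but it does not protect one query singled out by the attacker. An operator who needs that protection pays $V^{\rm pq}$. The best remainders in Theorems 4.2 and 4.4, and the complexity of approximating $V$ for structured non-exchangeable nodes, remain open.

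## Appendix roadmap

Appendix A discusses earlier work. Appendices B and C prove the two halves of the characterization. Appendix D proves the vanishing-cost results, Appendix E proves the separations, and Appendix F lists the assumptions.

## A Extended related work and novelty boundary

**Federated conformal prediction.** The two-phase threat model, aligned calibration and fixed membership are due to Dubey, Guha and Huo (2026), who also ask for faster subset search. Kang et al. (2024) and Lari et al. (2026) protect calibration but not query reports. The trusted benchmark $S$ is that of Sadinle, Lei and Wasserman (2019). Long-run coverage is familiar from Gibbs and Candès (2021), whose method receives label feedback.

**Fixed adversaries in a stream.** Kosut and Tong (2008) and Anilkumar et al. (2025) study attacks that preserve observable distributions, and our lower bound uses the same principle. The latter characterize which functions can be recovered from a block when the source law is known and attackers see only their own observations. Here the law is learned from corrupted data, attackers see labels, and answers are given online.

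Kane et al. (2023) exploit fixed identities in online mean estimation. Their guarantee assumes stable honest data, whereas our coverage holds for every honest law.

**Borrowed tools.**
- Bounding error by unlabeled disagreement is standard in domain adaptation (Ben-David et al., 2010).
- Transport duality appears in adversarial classification (Bhagoji et al., 2019).
- Lemma C.3 adapts the self-bounding multiplier argument of Castiglioni et al. (2023) and Bernasconi et al. (2024).
- Removing conflicting pairs is the player elimination of Hirt et al. (2000).
- The distance $D$ is modeled on the similarity distance of Lovász and Szegedy (2007).
- Part 4 of Theorem 4.5 uses the usual two-point contamination argument (Chen et al., 2018).

To our knowledge, the exact values, their simultaneous attainment by one rule, and the results of Sections 4.2 and 4.3 are new.

## B Proof of the lower bound

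The first lemma shows that (1) loses nothing against attacks that preserve the law of the reports.

**Lemma B.1.** *Let $Q$ be a law on $\mathcal W^K\times\mathcal Y$, $g$ a predictor and $H\subseteq[K]$. Let $\Pi_H$ be the set of laws that agree with $Q$ on the marginal of $W$ and on the marginal of $(W_H,Y)$. Then*
$$\max_{\pi\in\Pi_H}\mathbb E_\pi[1-g_Y]=\min_{f\text{ reading }H}\mathbb E_Q[1-f_Y+d(f,g)].$$

*Proof.* The right side of (1) has the same mean under every $\pi\in\Pi_H$. This proves "$\le$".

For the converse, condition on a value $W_H=z$ of positive probability. Choosing $\pi$ now means coupling the conditional laws of $W$ and $Y$. Linear programming duality gives functions $a,b$ with $a(y)-b(w)\le g_y(w)$ for all $y$ and all $w$ with $w_H=z$, and
$$\mathbb E_Q[a(Y)-b(W)\mid z]=\min_\pi\mathbb E_\pi[g_Y\mid z].$$
Shift both functions so that $\min b=0$, and put
$$f_y(z)=\min_{w:\,w_H=z}\{g_y(w)+b(w)\}.$$
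Then $f_y(z)\in[0,1]$, $f_y(z)\ge a(y)$ and $d(f(z),g(w))\le b(w)$. Hence
$$\mathbb E_Q[1-f_Y+d(f,g)\mid z]\le1-\min_\pi\mathbb E_\pi[g_Y\mid z].$$
Averaging over $z$ completes the proof. ∎

*Proof of Theorem 4.1.* Let $Q$ be the law of $(W,Y)$ under the silent attack. In that world define
$$g^t_y(w)=\mathbb P\{y\in\mathcal C_t\mid W_t=w\},\qquad g=\frac1T\sum_tg^t.$$
The silent coordinates are constant, so we may extend these maps off the support to predictors that read $\mathcal H$. Note that $\operatorname{Size}=\mathbb E_P|g|$.

Fix $H\in\mathfrak H$. Consider a second instance with honest group $H$, whose law is the $Q$-marginal of $(W_H,Y)$. During calibration, its Byzantine nodes draw their reports from $Q(\cdot\mid W_H,Y)$.

*Long-run validity.* Fix $\pi\in\Pi_H$, and let those nodes draw each query report from $\pi(\cdot\mid W_H,Y)$. The hub's entire view then has the same law as in the silent world. Given $W_t$, the label $Y_t$ is independent of the rest of that view and of the hub's coins. Average coverage is therefore $\mathbb E_\pi g_Y$, and validity makes it at least $1-\alpha$.

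This holds for all $\pi\in\Pi_H$, so Lemma B.1 supplies a witness satisfying the constraint for $H$. Fixing its silent coordinates makes it read $\mathcal H\cap H$. Thus $g$ belongs to a feasible plan, and $\operatorname{Size}\ge V$.

*Per-query validity.* Fix $t$. Let the Byzantine nodes simulate $Q$ on all other queries. On query $t$, given $(W_H,Y)=(z,y)$, they complete $z$ to a vector $w$ in the support of $Q_W$ that minimizes $g^t_y(w)$.

Call this minimum $f^H_y(z)$. Regard it as a function of the coordinates in $\mathcal H\cap H$, and set it to zero off the support. The rest of the hub's view is independent of query $t$ and has its silent-world law. Coverage at time $t$ is therefore $\mathbb E_Pf_Y^H$, which must be at least $1-\alpha$.

The predictor $\max_Hf^H$ and these witnesses form a feasible per-query plan. That predictor is at most $g^t$ on the support, so $\mathbb E|\mathcal C_t|\ge V^{\rm pq}$. ∎

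## C Proofs of validity and optimal size

Let $\Delta_1,\Delta_2,\Delta_3$ be the suprema, over $f,g\in\mathcal F_{\mathcal H}$, of the absolute difference between the $\widehat{\mathbb E}$- and $\mathbb E_P$-means of $f_Y$, $d(f,g)$ and $|g|/M$, respectively. They involve only honest data.

**Lemma C.1.** *We have $\mathbb E\Delta_1\le e_n$, $\mathbb E\Delta_3\le e_n$ and $\mathbb E\Delta_2\le8Me_n$.*

*Proof.* The suprema $\Delta_1$ and $\Delta_3$ are attained at dictionary elements. Each is a maximum of at most $2|\mathcal D|$ sub-Gaussian variables with variance proxy $1/(4n)$, which gives the first two bounds.

By Massart's lemma, each coordinate class $\{f_y\}$ has Rademacher complexity at most $e_n$. The class $\{f_y-g_y\}$ thus has complexity at most $2e_n$. The complexity of a pointwise maximum of classes is at most the sum of their complexities (Mohri et al., 2018, Lemma 9.1). So the defects have complexity at most $2Me_n$.

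Symmetrization bounds the mean of each one-sided supremum by $4Me_n$. Both suprema are nonnegative because $d(f,f)=0$, so their sum bounds $\Delta_2$. ∎

**Lemma C.2.** *Run fixed share on at most $N+1$ experts. Suppose each loss vector on an interval $I\subseteq[T]$ has range at most $L$. Then the regret on $I$ against any expert is at most $L\sqrt{TJ/2}$.*

*Proof.* Put $\theta=\sqrt8\,r/L$. Hoeffding's lemma and $\log(1+1/T)\le1/T$ give, for $t\in I$,
$$\log p_{t+1}(G)-\log p_t(G)\ge\theta\big(\langle p_t,\ell_t\rangle-\ell_t(G)\big)-\frac{\theta^2L^2}8-\frac1T.$$
Every weight lies between $1/((N+1)(T+1))$ and $1$. Summing over $I$ bounds the regret by $J/\theta+T\theta L^2/8=L\sqrt{TJ/2}$. ∎

**Lemma C.3.** *On every transcript, $\lambda_t\le6/\alpha$ for all $t\le T+1$. Moreover, for every $H$ and every plan $G$,*
$$\frac1T\sum_t\langle p_t,v_t(\cdot,H)\rangle\le9r,\tag{3}$$
$$\frac1T\sum_t\langle p_t,s_t\rangle\le\frac1T\sum_t\big[s_t(G)+\lambda_tu_t(G)\big]+\frac{15r}\alpha.\tag{4}$$

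*Proof.* Write $\bar u_t=\langle p_t,u_t\rangle$. All entries of $v_t$ lie in $[-1-\alpha,2-\alpha]$. Hence $|\bar u_t|\le2$ and
$$\lambda_{t+1}^2\le\lambda_t^2+2\gamma\lambda_t\bar u_t+4\gamma^2.\tag{5}$$
Also $J\ge2$, so $2\gamma\le\sqrt2/\alpha$.

Assume inductively that $\lambda_1,\dots,\lambda_t\le6/\alpha$. The losses given to $p$ so far then have range at most $19/\alpha$. If $\lambda_t<1/\alpha$, then $\lambda_{t+1}\le(1+\sqrt2)/\alpha$.

Otherwise, let $[t_0,t]$ be the longest interval ending at $t$ on which $\lambda_\tau\ge1/\alpha$. Since $\lambda_1=0$, we have $\lambda_{t_0}\le(1+\sqrt2)/\alpha$. On this interval the full plan has loss $1-\alpha\lambda_\tau\le0$. Lemma C.2 and $s_\tau\ge0$ give
$$\sum_{\tau=t_0}^t\lambda_\tau\bar u_\tau\le\frac{19}\alpha\sqrt{TJ/2}.$$
Summing (5) yields
$$\alpha^2\lambda_{t+1}^2\le(1+\sqrt2)^2+19\sqrt2+4/J<36,$$
which completes the induction.

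The multiplier update implies $\sum_t\bar u_t\le\lambda_{T+1}/\gamma\le6\sqrt{TJ}$. By Lemma C.2 for $q$, the sum in (3) exceeds $\sum_t\bar u_t$ by at most $3\sqrt{TJ/2}$. This proves (3).

Finally, summing (5) over all rounds gives $\sum_t\lambda_t\bar u_t\ge-2\gamma T\ge-Tr/\alpha$. Lemma C.2 for $p$ now proves (4), since $19/\sqrt2+1<15$. ∎

*Proof of Theorem 4.2.*

*Coverage.* Apply (1) to each plan with its witness for $\mathcal H$. Before mixing with $\omega$, the probability of dropping $Y_t$, given the data, is at most
$$\alpha+\langle p_t,v_t(\cdot,\mathcal H)\rangle+\sum_Gp_t(G)\Big[\widehat{\mathbb E}f_Y^{G,\mathcal H}-f^{G,\mathcal H}_{Y_t}(W_t)\Big].\tag{6}$$
Every $f^{G,\mathcal H}$ lies in $\mathcal F_{\mathcal H}$, even if corrupt reports influenced its selection. The plans and $p_t$ are determined before query $t$. So the last term has conditional mean at most $\Delta_1$.

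By (3) and Lemma C.1, average miscoverage after mixing is at most $(1-\omega)(\alpha+9r+e_n)=\alpha$. In the per-query version $v_t\le0$, so (6) gives this conclusion at each $t$.

*Size.* The population-optimal plan on $\mathcal H$ meets the empirical constraints at level $\alpha+\Delta_1+\Delta_2$. Repairing it and using the empirical optimality of $g^{\mathcal H}$ gives
$$\mathbb E_P|g^{\mathcal H}|\le V_{\mathcal D}+2M\Delta_3+\frac{M(\Delta_1+\Delta_2)}\alpha.$$
The fitted plan on $\mathcal H$ reads only honest nodes and is empirically feasible. Hence, for every $H$, the conditional mean of $v_t(\mathcal H,H)$ given the past is at most $\Delta_2$. Since $q_t$ and $\lambda_t$ depend only on the past,
$$\mathbb E[\lambda_tu_t(\mathcal H)]\le\frac6\alpha\,\mathbb E\Delta_2.$$
Take expectations in (4) with $G=\mathcal H$, multiply by $M$, and add the mixing cost $M\omega\le M(9r+e_n)/\alpha$. The excess over $V_{\mathcal D}$ is at most
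$$\frac{(56M^2+4M)e_n+24Mr}{\alpha}.$$
The same argument applies to per-query plans. ∎

The long-run optimum is unchanged if the attacker knows future queries.

**Proposition C.4.** *Suppose $b$ divides $T$. Update the witness rule once per block of $b$ queries, using block averages of $s_t$ and $v_t$ and horizon $T/b$. Replace $e_n$ by $e_n+e_b$ in $\omega$. The rule is then long-run valid even if Byzantine reports depend on future queries. Its size bound holds with $r$ computed at horizon $T/b$ and the extra term*
$$\frac M\alpha\Big(e_b+18\sqrt{\log(2N)/(2b)}\Big).$$

*Proof.* Lemma C.3 is pathwise, so only the two conditional-mean steps change.

In (6), the mixed witness of a block lies in $\mathcal F_{\mathcal H}$. Its block average differs from its $P$-mean by at most a supremum over that class, whose expectation is at most $e_b$.

For size, the plan on $\mathcal H$ depends only on honest calibration data. Given those data, the positive part of the largest block average of $v_t(\mathcal H,H)$ over $H$ has mean at most $\Delta_2+3\sqrt{\log(2N)/(2b)}$. This quantity bounds $u(\mathcal H)$ for any weights $q$. ∎

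## D Proofs of vanishing cost

*Proof of Corollary 4.3.* Take a feasible plan and let $g'=\mathbb E_P[g\mid W_{\mathcal H\cap H}]$. It has the same expected size as $g$. Convexity gives $\mathbb E_Pd(f^H,g')\le\mathbb E_Pd(f^H,g)$, so by (1) its coverage is at least $1-\alpha$. Thus $V\ge S(\mathcal H\cap H)$.

If $h\le A$, the complement of $\mathcal H$ is feasible, so $V\ge S(\varnothing)$. A constant predictor is its own witness, which gives equality.

For exchangeable nodes, let $\phi$ attain $S_m$. Let $\phi^F$ be its average over ordered $m$-tuples of distinct nodes in $F\subseteq\mathcal H$. Each $\phi^F$ has the size and coverage of $\phi$. Take $g=\phi^{\mathcal H}$ and $f^H=\phi^{\mathcal H\cap H}$.

Independent uniform tuples from sets of size at least $h-A$ overlap with probability at most $m^2/(h-A)$. On disjoint tuples, the product of the two values of $\phi_y$ has one common mean. Expanding the square therefore gives
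$$\mathbb E_P(f_y^H-g_y)^2\le\frac{4m^2}{h-A}.$$
Hence $\mathbb E_Pd(f^H,g)\le2m\sqrt{M/(h-A)}$, and repair finishes the proof. ∎

*Proof of Theorem 4.4.* There are at most $K$ epochs. Each needs one ball search and one linear program in $|\Psi|$ variables, and each query needs at most $K^2$ inner products. This proves the running-time claim.

If $C_0\sqrt\eta>\alpha$, the rule always returns $\mathcal Y$ and both guarantees are immediate. Assume otherwise, so that $\eta\le1$. In Steps 1–3, implicit constants depend only on $c$ and $\beta$.

*Step 1: two honest nodes are rarely removed together.* Consider the following event. For all honest $i,j$, including $i=j$, the average of $\langle x_i,x_j\rangle$ is within $a_n$ of its mean in calibration, and within $a_\ell$ of its mean on every query interval of length $\ell$. By Hoeffding's inequality, it fails with probability at most $K^2\cdot2T^2\cdot2e^{-3\iota}\le1/K$.

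Call round $t$ *good* if none of these inequalities has failed before query $t$. Goodness is determined by the past, and the good rounds form an initial segment.

On a good round, each of the $k$ removed pairs contains a Byzantine node. So $U$ contains at most $A-k$ Byzantine nodes, while $|U|=K-2k$. With $F=G\cap\mathcal H$, it follows that
$$|F|\ge cK,\qquad|U\cap\mathcal H|\ge|U|/2+cK.\tag{7}$$

*Step 2: the core tracks its honest part.* On a good round put $\nu=\mathbf 1_F/|F|-\mathbf 1_G/|G|$. Its entries sum to zero and $\|\nu\|_1\le2$. Both $\|\nu\|_\infty$ and $\|\nu\|_2^2$ are at most $1/(cK)$. If $i_0$ is the center of the ball, then
$$\widehat{\mathbb E}\|\bar x_F-\bar x_G\|^2=\sum_{i,j}\nu_i\nu_j(\widehat C_{ij}-\widehat C_{i_0j})\le\frac{2R}c.\tag{8}$$

After any $\ell$ queries of an epoch, including its last, distinct $i,j\in G$ satisfy $|Z_{ij}|\le\ell(a_n+a_\ell)+2$. Also $Z_{ii}\le\ell$. The sum of $\|\bar x_{F,t}-\bar x_{G,t}\|^2$ over those queries equals $\ell\nu^\top\widehat C\nu+\nu^\top Z\nu$. It is therefore at most $2R\ell/c+b_\ell$, where
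$$b_\ell=4\big(\ell a_n+\sqrt{6\iota\ell}+2\big)+\frac{\ell}{cK}.$$
Over at most $K$ epochs of total length at most $T$, the $b_\ell$ sum to $O(T\eta)$. Apply Cauchy–Schwarz within and then across epochs. For the good rounds of any collection of epochs,
$$\sum_t\|\bar x_{F,t}-\bar x_{G,t}\|\le\sum_t\sqrt{2R_t/c}+O(T\sqrt\eta),\tag{9}$$
where $R_t$ is the radius in use at round $t$.

*Step 3: coverage.* Let $\Gamma$ be the largest absolute difference between the $\widehat{\mathbb E}$- and $\mathbb E_P$-means of $\psi_Y(\bar x_F)$ or $|\psi(\bar x_F)|/M$, over nonempty $F\subseteq\mathcal H$ and $\psi\in\operatorname{conv}\Psi$. As in Lemma C.1,
$$\mathbb E\Gamma\le\sqrt{\log(2^{K+2}|\Psi|)/(2n)}=O(\eta).$$
On a good round with $\delta\le\alpha$, the probability of dropping $Y_t$ is at most
$$1-\psi_{Y_t}(\bar x_{F,t})+\beta\|\bar x_{F,t}-\bar x_{G,t}\|.$$
By (8), the term $1-\psi_{Y_t}(\bar x_{F,t})$ has conditional mean at most $\alpha-\delta+\beta\sqrt{2R_t/c}+\Gamma$.

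Rounds with $\delta>\alpha$ never miss, and rounds that are not good contribute at most $1/K$ on average. By (9) and the definition of $\delta$, average miscoverage is at most $\alpha-C_0\sqrt\eta+O(\sqrt\eta)$. This is at most $\alpha$ when $C_0$ is large enough.

*Step 4: the radius is small.* Let $\widehat\rho$ be $\rho$ with $\widehat{\mathbb E}$ in place of $\mathbb E_P$. The vector inside its norm is $\sum_i\nu'_ix_i$, where $\nu'_i=(\sigma_i-\bar\sigma)/h$ and $\|\nu'\|_1\le1$. Hence $\rho\le1$, and $\widehat\rho\le\rho+a_n$ on good rounds.

For any node $j$, put $\bar C_j=h^{-1}\sum_{i\in\mathcal H}\widehat C_{ij}$. Taking $\sigma_i$ to be the sign of $\widehat C_{ij}-\bar C_j$ gives
$$\frac1h\sum_{i\in\mathcal H}|\widehat C_{ij}-\bar C_j|=\widehat{\mathbb E}\Big\langle\frac1h\sum_{i\in\mathcal H}\sigma_i(x_i-\bar x_{\mathcal H}),\,x_j\Big\rangle\le\sqrt{\widehat\rho}.$$
Average over $j$ and apply Markov's inequality. At most $cK$ honest rows of $\widehat C$ are farther than $\sqrt{\widehat\rho}/c$ from $\bar C$ in normalized $\ell_1$ distance. By (7), at least $|U|/2$ survivors are within that distance, so $R\le2\sqrt{\widehat\rho}/c$.

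*Step 5: size.* Put $z=(\rho+\eta)^{1/4}$. On good rounds, Step 4 and (8) show that $\delta$ and $\widehat{\mathbb E}\|\bar x_G-\bar x_F\|$ are $O(z)$. Taking $\sigma=\mathbf 1_F$ also gives
$$\widehat{\mathbb E}\|\bar x_F-\bar x_{\mathcal H}\|\le\sqrt{\widehat\rho}/c=O(z).$$
Evaluate the link attaining $S_\Psi$ at $\bar x_G$. Its empirical miscoverage is at most $\alpha+O(z+\Gamma)$, and its empirical size is at most $S_\Psi+O(z+\Gamma)$. If $\delta\le\alpha$, mixing in $\mathbf 1$ with weight $O(z+\Gamma)$ makes it feasible. The chosen link therefore satisfies
$$\mathbb E_P|\psi(\bar x_F)|\le S_\Psi+O(z+\Gamma).$$
If $\delta>\alpha$, then $z$ is bounded below by a constant and this inequality is trivial.

By (9), replacing $\bar x_F$ by $\bar x_G$ at the queries adds $O(z)$ to the average size. Rounds that are not good add at most $M/K$. This proves the size bound.

*Step 6: exchangeable nodes.* All off-diagonal means $\mathbb E_P\langle x_i,x_j\rangle$ are equal. Since $\sum_i\nu'_i=0$, we get $\rho\le\max_\sigma2\|\nu'\|_2^2\le2/h$.

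Finally, encode each report as an indicator vector, so that $\bar x_G$ is a histogram on $\mathcal W$. For each $\phi:\mathcal W^m\to\{0,1\}^M$, include the link $\vartheta\mapsto\mathbb E_{\vartheta^{\otimes m}}\phi$. It is $m\sqrt{|\mathcal W|}$-Lipschitz on the simplex.

At $\bar x_{\mathcal H}$, this link averages $\phi$ over $m$ honest nodes drawn with replacement. A repeat occurs with probability at most $m^2/h$. The predictor attaining $S_m$ is a mixture of such $\phi$, so repair gives $S_\Psi\le S_m+2Mm^2/(\alpha h)$. ∎

## E Proof of the separations

*Proof of Theorem 4.5.*

*Part 1.* Let $\mathcal D$ contain $\mathbf 1$ and, for each nonempty group, the predictor returning its majority vote, with ties broken in a fixed way. By Hoeffding's inequality, a vote of at least $K-2A$ honest nodes errs with probability at most $\alpha/3$.

Use the vote of $\mathcal H$ as $g$ and the vote of $\mathcal H\cap H$ as $f^H$. The defect is the indicator that they differ, so this plan is feasible and $V_{\mathcal D}\le1$. Both $\log|\mathcal D|$ and $\log N$ are $O(K)$, and Theorem 4.2 applies.

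*Part 2.* Let $\mathcal H=[K]$. Form $B$ by including each node with probability $2\mu/(1+\mu)$, independently of everything else. Set $\xi_i'=-1$ on $B$ and $\xi_i'=\xi_i$ elsewhere, and put $W'=Y\xi'$. The $\xi_i'$ are i.i.d. with mean $-\mu$, so $(W',Y)$ has the law of $(W,-Y)$.

Take any feasible per-query plan. When $|B|\le A$, we have $g_Y(W')\ge f_Y^{[K]\setminus B}(W)$. Markov's inequality for $|B|$ gives
$$\mathbb Eg_{-Y}(W)=\mathbb Eg_Y(W')\ge(1-\alpha)(1-2\mu K/A).$$
Also $\mathbb Eg_Y(W)\ge1-\alpha$. Since $\mu K/A\to0$, we obtain $V^{\rm pq}\ge2(1-\alpha)-o(1)$. Theorem 4.1 finishes this part.

*Part 3.* The pair $(\xi_i,\xi_i')$ equals $(1,-1)$ with probability $\mu$. It equals each of $(1,1)$ and $(-1,-1)$ with probability $(1-\mu)/2$. It thus has the law of $(-\xi_i',-\xi_i)$. Since $Y$ is uniform, $(W,W')$ has the law of $(W',W)$.

Let the attacker leave calibration alone. On each query it sends $W''=W'$ if this changes at most $A$ coordinates, and $W''=W$ otherwise. That condition is symmetric in $W$ and $W'$, so $W''$ has the law of $W$.

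Define $g$ from the attack-free world as in Appendix B. Validity under this attack gives
$$1-\alpha\le\mathbb Eg_Y(W'')\le\mathbb Eg_{-Y}(W)+\mu K/A.$$
Validity without attack gives $\mathbb Eg_Y(W)\ge1-\alpha$. Adding the two inequalities proves the claim.

*Part 4.* Let $\pi_\pm$ be the law of $T$ independent signs with mean $\pm\mu$, and let $\tau$ be the total variation distance between them. For $\mu\le1/2$, Pinsker's inequality gives $\tau\le\mu\sqrt{2T}=o(1)$.

Make each node Byzantine independently with probability $\tau/(1+\tau)$. A Byzantine node behaves honestly in calibration. For the queries, it draws a sign sequence in advance from $(\pi_--\pi_+)_+/\tau$ and multiplies it by the labels.

Unconditionally, the nodes' sign sequences are i.i.d. with law $\max(\pi_+,\pi_-)/(1+\tau)$, which is invariant under negation. Negating all query labels therefore leaves their joint law with the hub's view unchanged. Hence the average size is exactly twice the average coverage.

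The budget is exceeded with probability $\zeta\le\tau K/A=o(1)$, so average coverage is at least $(1-\alpha)(1-\zeta)$. Over-budget draws contribute at most $2\zeta$ to the size. Some Byzantine set within the budget therefore gives $\operatorname{Size}\ge2(1-\alpha)-4\zeta$. ∎

## F Assumption and claim checklist

1. Questions are i.i.d., and the hub uses only reports and calibration labels. Coverage needs no assumption on dependence among the nodes.
2. Attackers cannot see future queries. Proposition C.4 removes this restriction for the long-run characterization. We do not remove it for the per-query rule or the core rule.
3. The witness rule enumerates feasible groups. With the full dictionary, its bound requires $n$ exponential in $K$. Smaller dictionaries and the core rule avoid that sample cost.
4. We require coverage and do not claim clean-score integrity.
5. All results are theoretical, and the constants are not optimized.
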